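# Fairness Without Ignorability: Learning Counterfactual Equalized Odds from Deployment

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk assessment instruments (RAIs) advise judges, doctors and caseworkers, who then decide whether to intervene. A score satisfies *counterfactual equalized odds* (cEO) if it is independent of group membership given the outcome that would occur without intervention. The standard route to cEO assumes ignorability, which fails when decision makers act on predictive information that is missing from the records.

We show that an optimal cEO score can be learned without ignorability, by updating the score while it is in use. Decision makers may have private information and may change their behavior over time. The procedure never overrides a decision and estimates no propensity score. It suffices that decisions be independent of group given the score and the potential outcome, which is the condition used to argue that cEO scores lead to fair decisions. When post-processing an input score ordered by risk, the unfairness of the score, the disparate impact of the decisions, and the loss relative to the best fair predictor then all vanish at rate $n^{-1/2}$, up to a logarithm. The loss guarantee holds for all error costs at once. When the condition fails, the error grows with the square root of a conditional mutual information, and this dependence is optimal.

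Under corresponding conditions, we obtain the same rate for scores built from arbitrary covariates, and the minimax rate $n^{-1/3}$ when decision makers treat groups differently. No method that uses only past records can achieve these guarantees, however many records it has.

## 1 Introduction

An RAI is meant to predict what will happen to a person if nobody intervenes. That potential outcome, $Y^0$, is seen only for people who were left untreated. Coston et al. [8] therefore proposed stating fairness criteria in terms of $Y^0$. Mishler, Kennedy and Chouldechova [18] showed how to post-process a binary predictor to satisfy one such criterion, cEO.

The argument in [18] rests on two conditions. The first explains why cEO is desirable. If a decision depends only on the score and on side information $U$ that is independent of score and group given $Y^0$, then a cEO score produces decisions without disparate impact. The second condition, ignorability, makes cEO estimable. It requires decisions to be independent of $Y^0$ given recorded variables. These conditions are in tension, since side information that is useful and unrecorded is an unmeasured confounder.

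We show that the first condition can replace the second. The counterfactual error rates need not be identified from existing records. However, the fairness of *the score currently on display* can be checked from the untreated cases that it generates. The difficulty is to turn this check into a learning procedure. Each revision of the score changes who is treated, and the decision makers may themselves be changing.

We define the setting in §2, review related work in §3, and give an example in which records cannot suffice in §4. Section 5 presents the procedure and bounds its error for arbitrary decision makers, subject to positivity. Section 6 gives matching lower bounds. Ignoring logarithms, the results are as follows.

| Decision makers use | Data | Optimal error |
|---|---|---|
| the score and private information | past records only | constant |
| the score and private information | deployment | $n^{-1/2}$ |
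| the score, private information and the group | deployment | $n^{-1/3}$ |

Here private information is independent of the RAI's inputs given $Y^0$, or in the last row given $Y^0$ and the group. The upper bounds also quantify departures from these conditions.

## 2 Notation and fairness definitions

Let $A\in\{0,\dots,m-1\}$ be the group and $W=(A,X)$ the information available to the RAI. In post-processing, $X$ is an existing score $S$. The decision $D$ and the potential outcome $Y^0$ are binary, and $D=0$ means no intervention. Write $P$ for the law of $(W,Y^0)$, $\nu$ for the law of $W$, and $\mu(w)=P(Y^0=1\mid W=w)$.

A *score* $T$ takes finitely many ordered values and is drawn from a kernel $\theta(\cdot\mid W)$ using fresh randomness. We write TV for total variation distance, KL for Kullback–Leibler divergence, and $I$ for mutual information.

**Definition 1.** The *unfairness* of a score and the *disparate impact* of a decision are
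$$
\begin{aligned}
\mathrm{UF}&=\max_{a,a',y}\mathrm{TV}\big(P(T\in\cdot\mid a,y),\,P(T\in\cdot\mid a',y)\big),\\
\mathrm{DI}&=\max_{a,a',y}\big|P(D=1\mid a,y)-P(D=1\mid a',y)\big|,
\end{aligned}
$$
where the conditioning is on $(A,Y^0)$. The score satisfies cEO if $\mathrm{UF}=0$.

Cases arrive in rounds $i=1,\dots,n$. In round $i$, the designer chooses a kernel $\theta_i$ from past data, a case arrives, and its score $T_i$ is displayed. A decision maker then chooses $D_i$. The designer observes $W_i,T_i,D_i$, and also the outcome $Y_i$ if $D_i=0$.

Let $\mathcal H_i$ contain everything determined before the case arrives, including $\theta_i$ and the state of the decision makers. A subscript $i$ on $\mathbb P$, $\mathbb E$, $I$, UF or DI denotes conditioning on $\mathcal H_i$. The law of $D_i$ is unknown and may depend on $\mathcal H_i$, $W_i$, $T_i$ and $Y_i^0$. For quantities $\xi_i$ we write $\overline{\xi}=n^{-1}\sum_i\mathbb E\,\xi_i$.

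## 3 Related work

### 3.1 Counterfactual fairness and unmeasured confounding

The closest work is [18], which adapts the post-processing method of Hardt et al. [12]. It obtains root-$n$ rates under ignorability and a product condition on two nuisance estimators. Kallus and Zhou [13] show that adjusting a predictor on selected data can leave it unfair. Without ignorability, Rambachan et al. [20] bound performance measures, and Liu et al. [16] partially identify a fairness–accuracy frontier. Other approaches use random assignment of cases to decision makers [2, 15].

To our knowledge, no earlier procedure attains an optimal cEO score at a near root-$n$ rate under unmeasured, changing confounding while controlling only the displayed score.

### 3.2 Outcome-dependent missingness

Selection on an outcome preserves the law of covariates given that outcome. This fact underlies case–control studies, the pseudo-likelihood of Tang et al. [21], and shadow variable methods [10, 17]. We use it too. Those methods aim to identify a distribution and need a relevance or completeness condition to do so. We impose none.

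One could also withhold the score in a pilot and treat the untreated cases as a case–control sample. A pilot of $N$ cases costs order $N/n$ in average loss and leaves error of order $N^{-1/2}$. This yields only $n^{-1/3}$.

### 3.3 Ways of learning during deployment

Bechavod et al. [5] and Kilbertus et al. [14] study fair learning from selective labels when the learner makes the decisions and can therefore acquire labels. Perdomo [19] obtains calibration for observed outcomes that respond to predictions. Achieving a goal without identifying the model is familiar from self-tuning control [3].

Our update borrows wealth-weighted averaging from Cover [9] and the cancellation of bets from defensive forecasting [22]. Our pooling step adapts inverse gap weighting [1, 11], and our complexity measure is an index of resolvability [4]. The new ingredients are a bet that remains valid under unknown selection and a proof that the limited information it extracts suffices for fairness and optimality.

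## 4 Motivating example

A hospital displays a binary flag $S$. Nurses see the flag, examine the patient, and decide whether to arrange follow-up care. There are two equally large groups, with $P(S=1\mid A=0)=1/3$ and $P(S=1\mid A=1)=2/3$. For $\gamma\in[0,1/6]$, let $P^\gamma$ be the population in which
$$\mu(a,0)=\tfrac13+\gamma,\qquad \mu(a,1)=\tfrac23-\gamma .$$
Under $P^0$ the flag is useful but unfair. Its counterfactual false and true positive rates are $(1/5,1/2)$ in group 0 and $(1/2,4/5)$ in group 1. Under $P^{1/6}$ the flag is useless.

Suppose the nurses ignore the group and behave as follows.

| $(s,y)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $P(D=0\mid S=s,Y^0=y)$ under $P^0$ | 3/4 | 3/4 | 3/4 | 1/4 |
| $P(D=0\mid S=s,Y^0=y)$ under $P^{1/6}$ | 1 | 1/2 | 1/2 | 1/3 |
| $P(D=0,Y=y\mid A,S=s)$ under both | 1/2 | 1/4 | 1/4 | 1/6 |

If treatment always prevents the adverse outcome, the two hospitals produce identical records. Theorem 4 shows that no score is close to fair and optimal in both. Theorem 1 shows that one sequential procedure succeeds in both, even if the nurses change how they respond as the score is revised.

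## 5 An optimal fair score

### 5.1 Estimand

For a randomized binary predictor $\varphi$ and weights $w^+,w^-\in[0,1]$, define the loss
$$\mathcal L(\varphi)=w^+\,\mathbb E[\varphi(1-Y^0)]+w^-\,\mathbb E[(1-\varphi)Y^0].$$
Let $\Phi$ contain all randomized binary predictors based on $W$ that satisfy cEO under $P$.

**Definition 2.** The *loss gap* of a score is
$$\mathrm{LG}=\sup_{w^+,w^-\in[0,1]}\Big\{\min_{t\in\mathbb R}\mathcal L(\mathbf 1\{T\ge t\})-\inf_{\varphi\in\Phi}\mathcal L(\varphi)\Big\}\ \ge 0 .$$

We seek a score with $\mathrm{UF}=\mathrm{LG}=0$. Part (i) of the next result follows from the ROC geometry of [12] and Blackwell's theorem [6]. Part (ii) describes what happens when the score is computed from the wrong distribution.

**Proposition 1.** Let $\widehat P$ be a working law with risk function $\widehat\mu\in(0,1)$, whose $W$-marginal dominates $\nu$. Let $Z$ be a finite-valued, possibly randomized, summary of $W$ that determines $A$. Write $\widehat\mu(Z)=\widehat P(Y^0=1\mid Z)$. There is a score derived from $Z$, computed from $\widehat P$ alone, with the following properties.

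(i) It satisfies cEO under $\widehat P$.

(ii) If $\eta:=\min_{a,y}P(A=a,Y^0=y)>0$, then under $P$,
$$\mathrm{LG}\le \mathrm{UF}+\frac{\omega}{\eta},\qquad \omega=\inf_{g}\mathbb E\big|\mu(W)-g_A(\widehat\mu(Z))\big|,$$
where the infimum is over nondecreasing functions $g_a:[0,1]\to[0,1]$.

Propositions are proved in Appendix A. By part (ii), the working risks can be far from the true risks. If they order people correctly within each group, then fairness of this score implies its optimality.

**Remark 1.** The proof shows more: at *every* threshold, no predictor in $\Phi$ improves both error rates by more than $\mathrm{UF}+\omega/\eta$. The choice of threshold must be left to the decision maker. Indeed, the populations $\mu\equiv1/3$ and $\mu\equiv2/3$ are indistinguishable under every design if $P(D=0\mid W,T,Y^0=y)=1/\{3P(Y^0=y)\}$. So neither a calibrated score nor the best binary predictor can be learned in general.

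### 5.2 Identification

Let $r(t,a,y)=P(D=0\mid T=t,A=a,Y^0=y)$, where $T$ is the displayed score.

**Proposition 2.** Suppose every cell $(t,a,y)$ has positive probability and $r>0$.

(i) If $D\perp A\mid T,Y^0$, then $T$ satisfies cEO if and only if $T\perp A\mid Y,D=0$.

(ii) For arbitrary decision makers, either of the two properties in (i) implies
$$\min_t\frac{r(t,a,y)}{r(t,a',y)}\le\frac{P(D=0\mid a,y)}{P(D=0\mid a',y)}\le\max_t\frac{r(t,a,y)}{r(t,a',y)} .$$

Part (i) identifies whether the displayed score is fair. It says nothing about scores that were not displayed. Part (ii) shows that, under arbitrary confounding, this observable property gives the same bound on disparate impact as cEO does.

### 5.3 Estimation

The designer supplies a working covariate law $\widetilde\nu\gg\nu$, which requires no outcome data. The designer also supplies a prior $\Pi$ on a class $\mathcal F$ of candidate risk functions with values in $(0,1)$. For $f\in\mathcal F$ write $f_1=f$ and $f_0=1-f$. Let $P_f$ be the law with covariate distribution $\widetilde\nu$ and risk function $f$.

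Each candidate bets on the distribution of a variable $V$ among untreated cases with a given outcome and a given value of a variable $C$. We use three designs.

| Design | Purpose | $Z$ | $V$ | $C$ |
|---|---|---|---|---|
| 1 | post-process a score $S$ with $K$ levels | $W=(A,S)$ | $A$ | $T$ |
| 2 | learn from arbitrary covariates | $(A,\text{window})$ | $W$ | $T$ |
| 3 | allow decision makers to use $A$ | $(A,\text{window})$ | $W$ | $Z$ |

In Design 1, every candidate is nondecreasing in $S$ within each group.

In Designs 2 and 3, the *window* is a random interval containing the current risk estimate $\widehat\mu(W)$. Fix $\varepsilon=2^{-b}$ for an integer $b\ge0$. Draw a scale $\ell\in\{1,\frac12,\dots,\varepsilon\}$ with probability proportional to $1/\ell$. Then choose uniformly between the two intervals $[j\ell,(j+2)\ell)$, $j\in\mathbb Z$, that contain $\widehat\mu(W)$. People with similar estimates are thus pooled often, and people with different estimates are pooled rarely.

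Set $\Pi_1=\Pi$. Round $i$ has three steps.

1. Compute $\widehat\mu=\int f\,d\Pi_i(f)$.
2. Deploy the score of Proposition 1 for $\widehat P=P_{\widehat\mu}$ and the summary $Z$.
3. Update $\Pi_{i+1}(df)=\{1+G_i(f)/8\}\,\Pi_i(df)$.

To define the bet $G_i$, let $\widetilde{\mathbb E}$ denote expectation when $W\sim\widetilde\nu$ and $(Z,T)$ are generated as in step 2. Write $f_y(V,C)=\widetilde{\mathbb E}[f_y(W)\mid V,C]$ and $f_y(C)=\widetilde{\mathbb E}[f_y(W)\mid C]$, and likewise for $\widehat\mu$. Set
$$
L_y=\frac{\widehat\mu_y(V,C)}{\widehat\mu_y(C)},\qquad
h_y=\frac{f_y(V,C)-L_y\,f_y(C)}{1+L_y},\qquad
\bar h_y=\widetilde{\mathbb E}[L_yh_y\mid C],
$$
$$G_i(f)=(1-D_i)\big\{h_{Y_i}(V_i,C_i)-\bar h_{Y_i}(C_i)\big\}.$$

We have $|h_y|\le1$ and $\widetilde{\mathbb E}[L_y\mid C]=1$, so $|G_i|\le2$. Moreover, $G_i$ is affine in $f$ and vanishes at $f=\widehat\mu$, whatever is observed. Hence
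$$\int G_i\,d\Pi_i=0,\tag{1}$$
and every $\Pi_i$ is a probability measure.

The total weight is therefore fixed. We show that an accurate candidate gains weight whenever the displayed score is unfair, so the score cannot be unfair for long. We treat all integrals as exact. With two groups and binary $S$, step 1 is a four-dimensional integral and step 2 is a small linear program.

### 5.4 Performance of the deployed scores

We make three assumptions.

- **A1 (Sampling and consistency).** Given $\mathcal H_i$, $(W_i,Y_i^0)\sim P$. If $D_i=0$, then $Y_i=Y_i^0$.
- **A2 (Positivity).** $\mathbb P_i(D=0\mid C,Y^0)\ge\delta>0$ in every round.
- **A3 (Nondegeneracy).** $\eta=\min_{a,y}P(A=a,Y^0=y)>0$.

We assume no conditional independence for the decisions. The bounds instead involve
$$
\iota=\frac1n\sum_{i=1}^n\mathbb E\,I_i(D;V\mid C,Y^0),\qquad
\rho^2=\inf_{B\subseteq\mathcal F}\Big\{\sup_{f\in B}\mathrm{KL}(P\,\|\,P_f)+\frac1n\log\frac1{\Pi(B)}\Big\},
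$$
$$\sigma^2=\frac{\rho^2+\iota}{\delta}.$$
In Design 1, $\iota$ measures the disparity that decision makers introduce between people with the same score and the same potential outcome. Dependence of $D$ on $Y^0$ itself is not penalized. Theorems are proved in Appendix B.

**Theorem 1 (Post-processing without ignorability).** Under A1–A3, Design 1 satisfies
$$\max\big\{\overline{\mathrm{UF}},\ \overline{\mathrm{DI}},\ \overline{\mathrm{LG}}\big\}\le\frac{10\,\sigma}{\eta}.$$

**Corollary 1.** Suppose $\mu(a,s)$ is nondecreasing in $s$, and $m,n\ge2$. Let $\Pi$ be uniform on the nondecreasing candidates. Let $\widetilde\nu$ be the add-one estimate from $n$ independent unlabeled records. Then
$$\max\big\{\overline{\mathrm{UF}},\ \overline{\mathrm{DI}},\ \overline{\mathrm{LG}}\big\}\le\frac{10}{\eta\sqrt\delta}\sqrt{\frac{4mK\log n}{n}+\iota}\ .$$

This procedure has no exploration phase and does not need to know $\delta$, $\eta$ or $\iota$. The averages include every case seen during learning. The same bounds on expected UF and LG hold for a single final score, chosen uniformly from $\theta_1,\dots,\theta_n$.

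The next result does not require an ordered input score. Its benchmark is the best fair predictor among all measurable functions of the covariates.

**Theorem 2 (Arbitrary covariates).** Under A1–A3, Design 2 satisfies
$$\max\{\overline{\mathrm{UF}},\overline{\mathrm{DI}}\}\le\frac{10\sigma}{\eta},\qquad
\overline{\mathrm{LG}}\le\frac1\eta\Big\{10\sigma+\frac{128\sigma^2}{\varepsilon}+(4b+5)\varepsilon\Big\}.$$

**Theorem 3 (Group-aware decision makers).** Under A1–A3, Design 3 satisfies
$$\overline{\mathrm{UF}}\le\frac{8\sigma}{\eta\sqrt\varepsilon},\qquad
\overline{\mathrm{LG}}\le\frac1\eta\Big\{\frac{9\sigma}{\sqrt\varepsilon}+\frac{128\sigma^2}{\varepsilon}+(4b+5)\varepsilon\Big\}.$$

Given a bound $\sigma\le\sigma_0\le1$, let $\Lambda=\log(e/\sigma_0)$. Taking $\varepsilon\asymp\sigma_0/\sqrt\Lambda$ in Theorem 2 gives error $O(\sigma_0\sqrt\Lambda/\eta)$. Taking $\varepsilon\asymp(\sigma_0/\Lambda)^{2/3}$ in Theorem 3 gives $O(\sigma_0^{2/3}\Lambda^{1/3}/\eta)$. For example, if $\widetilde\nu=\nu$ and $\Pi$ is uniform on a finite class containing $\mu$, then $\rho^2\le n^{-1}\log|\mathcal F|$, whatever the dimension of $X$.

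**Remark 2 (The size of $\iota$).** Let $U$ be the decision maker's side information, with $(W,Y^0,U)$ independent of the past and of the designer's randomization.

- If $D_i=d_i(T_i,U_i)$, for rules $d_i$ that may depend on $\mathcal H_i$, then data processing gives $\iota\le I(U;W\mid Y^0)$ in Designs 1 and 2. The condition $U\perp(S,A)\mid Y^0$ of [18] therefore gives $\iota=0$ in post-processing.
- If $D_i=d_i(T_i,A_i,U_i)$, then $\iota\le I(U;W\mid A,Y^0)$ in Design 3. Such decision makers may discriminate openly and may be better informed about one group. The score becomes fair, although their decisions need not.

## 6 Lower bounds

Write $\mathrm{Err}=\mathrm{UF}+\mathrm{LG}$. The following bounds hold with two groups, binary $S$, nondecreasing $\mu$, and $\eta\ge2/9$. They hold even if the designer knows $\nu$ and knows that $P$ is one of two specified laws.

**Theorem 4 (Optimality).** Let $0<\delta\le1/4$ and $\iota_0\ge0$. There is a universal $c>0$ for which the following hold. In every instance, $\mathbb P_i(D=0\mid W,T,Y^0)\ge\delta$.

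(a) Consider any method that builds a score from records generated while $S$ was displayed. For any number of records, there is an instance with $D\perp A\mid S,Y^0$ and $\mathbb E\,\mathrm{Err}\ge1/108$.

(b) For every sequential procedure, there is an instance with $I_i(D;W\mid T,Y^0)\le\iota_0$ in every round and
$$\overline{\mathrm{Err}}\ge c\,\min\Big\{1,\sqrt{(n^{-1}+\iota_0)/\delta}\Big\}.$$

(c) For every sequential procedure, there is an instance with $D\perp W\mid T,A,Y^0$ in every round and
$$\overline{\mathrm{Err}}\ge c\,\min\{1,(\delta n)^{-1/3}\}.$$

A uniform prior on two laws has $\rho^2\le(\log2)/n$. So the dependence on $n$, $\delta$ and $\iota$ is optimal in Theorem 1, and optimal up to a logarithm in Theorem 2. With $\iota=0$, the rate in Theorem 3 is also optimal up to a logarithm.

The $(\delta n)^{-1/2}$ term in (b) is proved with treatment assigned by a coin flip. When $\iota=0$, confounded deployment therefore achieves the same rate as a randomized trial.

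## 7 Discussion and conclusion

The usual route to a counterfactually fair score is to identify the counterfactual error rates and then equalize them. Our results show that the first step can be skipped. Under the condition that motivates cEO, a score in use produces the evidence needed to correct it.

This condition and ignorability are not nested, and $\iota$ cannot in general be estimated. It may be substantial when decision makers rely on parts of the case file that are associated with group. Theorem 4(b) shows that no procedure avoids the resulting error without other assumptions.

Our guarantees concern expected averages over a stable population. They also assume that each outcome is available before the next update. A delay of $\tau$ rounds can be handled by running $\tau$ interleaved copies, which replaces $n$ by about $n/\tau$. Better treatment of long delays, efficient computation for large classes, and empirical evaluation remain open.

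## A Proofs of propositions

All false and true positive rates below refer to $Y^0$.

### Proof of Proposition 1

The *ROC curve* of a pair of distributions gives the largest true positive rate of a randomized test at each false positive rate. We use Blackwell's theorem [6]: for two pairs of distributions on finite sets, if the ROC curve of the first is everywhere at least that of the second, then a single Markov kernel maps the first pair to the second.

*Construction.* Let $R_a$ be the ROC curve of $Z$ in group $a$ under $\widehat P$. It is concave and piecewise linear, with $R_a(0)=0$ and $R_a(1)=1$. The same holds for $R=\min_aR_a$. Let $0=\alpha_0<\dots<\alpha_J=1$ be the knots of $R$.

Give level $J+1-j$ probability $\alpha_j-\alpha_{j-1}$ when $Y^0=0$, and probability $R(\alpha_j)-R(\alpha_{j-1})$ when $Y^0=1$. This pair has ROC curve $R\le R_a$. Hence each group has a kernel from $Z$ that produces it, and we take the one of least Euclidean norm. This proves (i).

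*Thresholds.* Let $\psi$ be a randomized threshold rule on $T$, meaning a mixture of two adjacent thresholds. Put $\varphi(Z)=\mathbb E[\psi\mid Z]$. Under $\widehat P$, its rates are $(\alpha,R(\alpha))$ in every group, for some $\alpha$. Choose $a$ with $R_a(\alpha)=R(\alpha)$. Then $\varphi$ is a most powerful test in group $a$. By the Neyman–Pearson lemma there is $v\in[0,1]$ such that, within that group,
$$\varphi(Z)=1\text{ if }\widehat\mu(Z)>v,\qquad\varphi(Z)=0\text{ if }\widehat\mu(Z)<v.\tag{2}$$

*Comparison under $P$.* Let $\psi$ have overall rates $(\alpha_\psi,\beta_\psi)$. Let $\varphi^*\in\Phi$ have rates $(\alpha^*,\beta^*)$, which are common to all groups. Put
$$s=\min\{\alpha_\psi-\alpha^*,\ \beta^*-\beta_\psi\}.$$
Fix nondecreasing functions $g$ and let $\tau=g_a(v)$. By (2), $(\varphi^*-\varphi)\{g_a(\widehat\mu(Z))-\tau\}\le0$ in group $a$. Since $\mathbb E[Y^0\mid W,Z]=\mu(W)$,
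$$\mathbb E\big[\mathbf 1\{A=a\}(\varphi^*-\varphi)(Y^0-\tau)\big]\le\mathbb E\big|\mu(W)-g_A(\widehat\mu(Z))\big|.$$
Writing $(\alpha_{\psi,a},\beta_{\psi,a})$ for the rates of $\psi$ in group $a$, the left side equals
$$(1-\tau)P(a,1)(\beta^*-\beta_{\psi,a})+\tau P(a,0)(\alpha_{\psi,a}-\alpha^*).$$
Group rates differ from overall rates by at most UF. So if $s>\mathrm{UF}$, this expression is at least $\eta(s-\mathrm{UF})$. In either case, $s\le\mathrm{UF}+\omega/\eta$.

Finally, given $\varphi^*$, choose $\psi$ by continuity so that $\alpha_\psi+\beta_\psi=\alpha^*+\beta^*$. Both differences in the definition of $s$ then equal $s$. Hence $\mathcal L(\psi)-\mathcal L(\varphi^*)\le\max\{s,0\}$ for all weights. One of the two thresholds mixed by $\psi$ does at least as well. ∎

### Proof of Proposition 2

For (i), $r$ does not depend on $a$, so $P(a\mid t,y,D=0)=P(a\mid t,y)$. Each of the two properties says that this quantity does not depend on $t$.

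For (ii), cEO gives $P(D=0\mid a,y)=\sum_tP(t\mid y)\,r(t,a,y)$. The second property gives
$$P(t\mid a,y)=P(D=0\mid a,y)\,P(t\mid y,D=0)/r(t,a,y).$$
Summing over $t$ shows that $P(D=0\mid a,y)$ is a weighted harmonic mean of $r(\cdot,a,y)$. In both cases the weights do not depend on $a$. The bounds follow because both means are monotone and homogeneous. ∎

## B Proofs of theorems

### B.1 Two lemmas

Assume $\sigma<\infty$. Fix $B$ with $\Pi(B)>0$, and let $\sigma_B$ be the value of $\sigma$ obtained by using $B$ in place of the infimum. We prove each bound with $\sigma_B$ and then take the infimum. We drop the subscript below.

Let $\langle\cdot\rangle$ average over the data, a uniform round $i$, and an independent $f\sim\Pi(\cdot\mid B)$. For a given round and candidate, define
$$k=\mathrm{KL}(P\,\|\,P_f),\qquad Q=\sum_{y}\widetilde{\mathbb E}\big[h_y^2(1+L_y)\big].$$
Note that $k\le\sigma^2$ on $B$, and $\iota\le\sigma^2$.

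**Lemma 1.** In every design, $\langle Q\rangle\le16\sigma^2$.

*Proof.* Condition on $\mathcal H_i$ and let $r(c,y)=\mathbb P_i(D=0\mid C=c,Y^0=y)$, with $r=1$ on null cells. Define a reference law $\mathbb P_f$ for $(V,C,Y^0,D)$ as follows. Draw $(W,Y^0)\sim P_f$, apply the current kernels, and set $D=0$ with probability $r(C,Y^0)$. The chain rule and data processing give
$$\mathrm{KL}(\mathbb P_i\,\|\,\mathbb P_f)\le k+I_i(D;V\mid C,Y^0).\tag{3}$$

Under the reference law,
$$
\begin{aligned}
\mathbb E_fG_i&=\sum_y\widetilde{\mathbb E}\big[r(C,y)f_y(V,C)(h_y-\bar h_y)\big]\\
&=\sum_y\widetilde{\mathbb E}\big[r(C,y)\,h_y\{f_y(V,C)-L_yf_y(C)\}\big]\\
&=\sum_y\widetilde{\mathbb E}\big[r(C,y)\,h_y^2(1+L_y)\big]=:q .
\end{aligned}
$$
By A2, $q\ge\delta Q$. Jensen's inequality gives $\bar h_y^2\le\widetilde{\mathbb E}[L_yh_y^2\mid C]$, so
$$\mathbb E_fG_i^2\le2\sum_y\widetilde{\mathbb E}\big[r(C,y)(h_y^2+\bar h_y^2)\big]\le2q.$$
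Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$,
$$\mathbb E_f(1+G_i/8)^{-1}\le1-q/8+q/16\le e^{-q/16}.$$

For bounded $\xi$, the variational inequality for KL states that $\mathbb E_i\xi\le\mathrm{KL}(\mathbb P_i\|\mathbb P_f)+\log\mathbb E_fe^\xi$. Taking $\xi=-\log(1+G_i/8)$ and using (3),
$$\delta Q/16\le\mathbb E_i\log(1+G_i(f)/8)+k+I_i(D;V\mid C,Y^0).\tag{4}$$

Let $M(f)=\prod_{i\le n}(1+G_i(f)/8)$. By (1), $\int M\,d\Pi=1$ on every sample path. Jensen's inequality then gives $\int\log M\,d\Pi(\cdot\mid B)\le\log\{1/\Pi(B)\}$. Averaging (4) proves the lemma. ∎

**Lemma 2.** For every round and candidate,
$$
\eta\,\mathrm{UF}\le
\begin{cases}
\sqrt{2Q}+2\sqrt{2k}&\text{in Designs 1 and 2,}\\
\sqrt{2Q/\varepsilon}+\sqrt{2k}&\text{in Design 3.}
\end{cases}
$$

*Proof.* Fix $y$ and consider the signed measure
$$\xi(dv,c)=P_f(dv,c,y)-\widehat P(dv\mid c,y)\,P_f(c,y).$$
Its density with respect to the working law of $(V,C)$ is $h_y(1+L_y)$. If $\{C\in E\}$ has working probability $p$, then Cauchy–Schwarz gives
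$$|\xi|(C\in E)\le\sqrt{2pQ}.\tag{5}$$
We also use Pinsker's inequality, $\|P-P_f\|_1\le\sqrt{2k}$.

*Designs 1 and 2.* Here $C=T$, and $\widehat P(a\mid t,y)=\widehat P(a\mid y)$ by Proposition 1(i). Put
$$e(t,a)=P(t,a,y)-\widehat P(a\mid y)P(t,y).$$
With $P_f$ in place of $P$, this is the $(T,A)$-marginal of $\xi$. The linear map $P\mapsto e$ has $\ell_1$ operator norm at most 2. So (5) gives
$$\sum_{t,a}|e(t,a)|\le\sqrt{2Q}+2\sqrt{2k}.$$
Moreover,
$$P(a,y)\{P(t\mid a,y)-P(t\mid y)\}=e(t,a)-P(t\mid y)\sum_{t'}e(t',a).$$
Thus the laws of $T$ given $(a,y)$ and given $y$ are within total variation $\eta^{-1}\sum_t|e(t,a)|$. The triangle inequality for two distinct groups proves the claim.

*Design 3.* The probability of scale $\ell$ is
$$\pi_\ell=\frac{1/\ell}{2/\varepsilon-1}\in\Big[\frac{\varepsilon}{2\ell},\frac{\varepsilon}{\ell}\Big].\tag{6}$$
The window $[0,2)$ is therefore chosen with probability $p\ge\varepsilon/4$, independently of $W$. Apply (5) to this event and divide by $p$:
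$$\sum_a\big\|P_f(dw,a,y)-\widehat P(dw\mid a,y)P_f(a,y)\big\|_1\le\sqrt{8Q/\varepsilon}.$$
The kernel $\theta_i$ contracts this norm and maps $\widehat P(dw\mid a,y)$ to $\widehat P(t\mid y)$ for every $a$. Replacing $P_f$ by $P$ as before,
$$\sum_{a,t}\big|P(t,a,y)-\widehat P(t\mid y)P(a,y)\big|\le\sqrt{8Q/\varepsilon}+2\sqrt{2k}.$$
For any two groups, the left side is at least $2\eta$ times the total variation between their score distributions given $y$. ∎

### B.2 Theorem 1 and Corollary 1

*Proof of the theorem.* Lemmas 1 and 2 and Jensen's inequality give
$$\overline{\mathrm{UF}}\le6\sqrt2\,\sigma/\eta.\tag{7}$$

For disparate impact, write $\mathbb P_i(D=0\mid a,y)=\sum_tP(t\mid a,y)\,r(t,a,y)$ and compare $r(t,a,y)$ with $r(t,y)$. By Pinsker's and Jensen's inequalities,
$$\mathrm{DI}_i\le\mathrm{UF}_i+\frac1\eta\,\mathbb E_i\big|r(T,A,Y^0)-r(T,Y^0)\big|\le\mathrm{UF}_i+\frac1\eta\sqrt{\frac{I_i(D;A\mid T,Y^0)}2}.\tag{8}$$

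For the loss gap, $\widehat\mu(a,\cdot)$ is nondecreasing. The measures $\Pi_i$ and $\Pi$ have the same null sets, so any tie in $\widehat\mu(a,\cdot)$ is a tie in $\Pi$-almost every candidate. Almost every $f$ is therefore a nondecreasing function of $\widehat\mu$ within each group. Hence $\omega\le\mathbb E|\mu-f|\le\sqrt{k/2}$.

By (7), (8) and Proposition 1, all three averages are at most $(6\sqrt2+1/\sqrt2)\sigma/\eta\le10\sigma/\eta$. ∎

*Proof of the corollary.* We use the volume argument of [7]. The set $B=(1-1/n)\mu+n^{-1}\mathcal F$ lies in $\mathcal F$ and has prior mass $n^{-mK}$. Every $f\in B$ satisfies $f_y\ge(1-1/n)\mu_y$. Hence $k\le\mathrm{KL}(\nu\|\widetilde\nu)+2/n$.

With cell counts $N_w$, the add-one estimate is $\widetilde\nu(w)=(N_w+1)/(n+mK)$. The binomial bound $\mathbb E(N_w+1)^{-1}\le\{(n+1)\nu(w)\}^{-1}$ gives
$$\mathbb E\,\mathrm{KL}(\nu\|\widetilde\nu)\le\log\mathbb E\sum_w\frac{\nu(w)^2}{\widetilde\nu(w)}\le\log\frac{n+mK}{n+1}\le\frac{mK}n.$$
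Therefore $\mathbb E\rho^2\le(mK\log n+mK+2)/n\le4mK(\log n)/n$. Apply Theorem 1 conditionally on $\widetilde\nu$, and then use Jensen's inequality. ∎

### B.3 Theorems 2 and 3

The next lemma shows that the bets recover the ordering of risks, even if they do not recover the risks themselves.

**Lemma 3.** In Designs 2 and 3, for every round and candidate,
$$\omega\le\sqrt k+8Q/\varepsilon+(4b+5)\varepsilon.$$

*Proof.* Let $\Delta=f-\widehat\mu$.

*Step 1: $\Delta$ is nearly constant within windows.* Since $V=W$,
$$\widehat\mu_y(C)\,h_y(1+L_y)=f_y(W)\widehat\mu_y(C)-\widehat\mu_y(W)f_y(C).$$
Subtracting the expression for $y=0$ from the one for $y=1$ gives $\Delta(W)-\widetilde{\mathbb E}[\Delta\mid C]$. The weights $\widehat\mu_y(C)$ sum to one, and $\widehat\mu_y(C)(1+L_y)\le2$. By Jensen's inequality,
$$\big(\Delta-\widetilde{\mathbb E}[\Delta\mid C]\big)^2\le\sum_y\widehat\mu_y(C)h_y^2(1+L_y)^2\le2\sum_yh_y^2(1+L_y).$$
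Write $\Delta_z=\widetilde{\mathbb E}[\Delta\mid Z=z]$. In both designs $C\perp W\mid Z$, so $\Delta_Z=\widetilde{\mathbb E}[\Delta\mid Z,C]$. Hence $\widetilde{\mathbb E}(\Delta-\Delta_Z)^2\le2Q$.

Discard the null set of points that belong to a group–window cell of working probability zero. Define
$$\chi(w)=\sum_{z\ni w}\frac{(\Delta(w)-\Delta_z)^2}{\ell(z)},$$
where the sum is over cells containing $w$ and $\ell(z)$ is the scale of $z$. By (6), each such cell is chosen with probability at least $\varepsilon/\{4\ell(z)\}$. Therefore $\widetilde{\mathbb E}\chi\le8Q/\varepsilon$.

*Step 2: $\Delta$ is nearly a 1-Lipschitz function of $\widehat\mu$.* Take $w,w'$ in the same group and let $d=|\widehat\mu(w)-\widehat\mu(w')|$. The smallest scale $\ell\ge d$ satisfies $\ell\le2d+\varepsilon$, and some window of that scale contains both estimates. Using $\sqrt{\ell\chi}\le\ell/4+\chi$,
$$|\Delta(w)-\Delta(w')|\le\sqrt{\ell\chi(w)}+\sqrt{\ell\chi(w')}\le d+\varepsilon/2+\chi(w)+\chi(w').\tag{9}$$
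As in the McShane extension, define the 1-Lipschitz function
$$\zeta_a(v)=\inf_{w'\text{ in group }a}\big\{\Delta(w')+\chi(w')+|v-\widehat\mu(w')|\big\}.$$
For $w$ in group $a$, taking $w'=w$ bounds $\zeta_a(\widehat\mu(w))$ above, and (9) bounds it below. Together these give
$$|\Delta(w)-\zeta_a(\widehat\mu(w))|\le\chi(w)+\varepsilon/2.$$

*Step 3: $f$ is nearly a monotone function of $\widehat\mu(Z)$.* Let $g_a(v)$ be $v+\zeta_a(v)$ truncated to $[0,1]$. This function is nondecreasing and 2-Lipschitz, and $|f(w)-g_a(\widehat\mu(w))|\le\chi(w)+\varepsilon/2$.

Both $\widehat\mu(W)$ and $\widehat\mu(Z)$ lie in the chosen window, so they differ by at most $2\ell$. By (6), $\mathbb E\ell\le(b+1)\varepsilon$. Hence
$$\widetilde{\mathbb E}\big|f(W)-g_A(\widehat\mu(Z))\big|\le8Q/\varepsilon+(4b+5)\varepsilon.$$
Replacing $(f,\widetilde\nu)$ by $(\mu,\nu)$ adds at most $\mathbb E|\mu-f|+\mathrm{TV}(\nu,\widetilde\nu)$. Apply Pinsker's inequality to each of the two terms in the chain rule for $k$. This shows that the addition is at most $\sqrt k$. ∎

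*Proof of the theorems.* Lemmas 1 and 3 give
$$\overline\omega\le\sigma+128\sigma^2/\varepsilon+(4b+5)\varepsilon.$$
In Design 2, (7) and (8) still hold, and $I_i(D;A\mid T,Y^0)\le I_i(D;W\mid T,Y^0)$. In Design 3, Lemmas 1 and 2 give $\eta\,\overline{\mathrm{UF}}\le5\sqrt2\,\sigma/\sqrt\varepsilon$. The loss bounds follow from Proposition 1. ∎

### B.4 Theorem 4

In every instance, the outcome under treatment is identically zero. We use the two-point method. Suppose every score satisfies $\mathrm{Err}^0+\mathrm{Err}^\gamma\ge x$ under two populations. Let $\mathbf P^0,\mathbf P^\gamma$ be the laws of everything the designer sees, including its own randomization. Integrating against the minimum of these two laws gives
$$\overline{\mathrm{Err}}^{\,0}+\overline{\mathrm{Err}}^{\,\gamma}\ge x\{1-\mathrm{TV}(\mathbf P^0,\mathbf P^\gamma)\}.\tag{10}$$

**Lemma 4.** For the populations of §4 and $0<\gamma\le1/6$, every score satisfies $\mathrm{Err}^0+\mathrm{Err}^\gamma\ge\gamma/9$.

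*Proof.* Fix a threshold rule. Let $\varphi_{as}$ be its probability of a positive prediction given $(A,S)=(a,s)$, and let $d_a=\varphi_{a1}-\varphi_{a0}$.

For an outcome $y$, put $\lambda=P(y\mid S=1)/P(y\mid S=0)$. The probabilities $x_a=P(S=1\mid a,y)$ are $x_0=\lambda/(2+\lambda)$ and $x_1=2\lambda/(1+2\lambda)$. They satisfy
$$x_1=x_0+\frac3{10}+\kappa(\lambda),\qquad\kappa(\lambda)=\frac{3(2-\lambda)(2\lambda-1)}{10(2+\lambda)(1+2\lambda)}.$$
The difference between the groups' positive rates given $y$ is therefore
$$H(\lambda)=\varphi_{00}-\varphi_{10}-\tfrac3{10}d_1+x_0(d_0-d_1)-\kappa(\lambda)d_1.$$

Under $P^0$, the two outcomes give $\lambda=1/2$ and $\lambda=2$, where $\kappa=0$. Under $P^\gamma$, the outcome $y=1$ gives $\lambda_\gamma\in[1,2]$ with $2-\lambda_\gamma\ge6\gamma$. On $[1,2]$ we have $9(2\lambda-1)\ge(2+\lambda)(1+2\lambda)$. Hence $\kappa(\lambda_\gamma)\ge\gamma/5$.

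Since $x_0$ is increasing in $\lambda$, the quantity $H(\lambda_\gamma)+\kappa(\lambda_\gamma)d_1$ is a convex combination of $H(1/2)$ and $H(2)$. With $u=\mathrm{UF}^0+\mathrm{UF}^\gamma$, it follows that $|d_1|\le5u/\gamma$.

Now take unit weights under $P^0$, where $P(Y^0=1)=1/2$. In group 1, the true positive rate exceeds the false positive rate by $3d_1/10$. So the rule has loss at least
$$\tfrac12-\tfrac3{20}|d_1|-u\ \ge\ \tfrac12-u/\gamma.$$
The predictor $(\varphi_{00},\varphi_{01},\varphi_{10},\varphi_{11})=(3/13,1,0,10/13)$ has rates $(5/13,8/13)$ in both groups, and loss $5/13$. Thus $\mathrm{LG}^0\ge3/26-u/\gamma$. This gives $u+\gamma\,\mathrm{LG}^0\ge3\gamma/26\ge\gamma/9$. ∎

*Proof of (a).* The two hospitals in §4 have identically distributed records. Apply (10) and Lemma 4 with $\gamma=1/6$. ∎

*Proof of (b).* First let $D=0$ with probability $\delta$, independently of everything else. Each round contributes at most $9\delta\gamma^2/2$ to $\mathrm{KL}(\mathbf P^0\|\mathbf P^\gamma)$. With $\gamma=\frac16\min\{1,(\delta n)^{-1/2}\}$, the total is at most $1/8$, so the total variation is at most $1/4$. By (10), one of the two errors is at least $\gamma/24$.

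Next suppose $\iota_0>0$, and put $r_0=3\delta/2$. Under $P^0$, let $D=0$ with constant probability $r_0$. Under $P^\gamma$, let $D=0$ with probability
$$r(s,y)=r_0\,P^0(y\mid s)/P^\gamma(y\mid s)\in[\delta,2\delta].$$
The observations then have the same law under every design. We have $|r-r_0|\le3\gamma r_0$. Conditional mutual information is at most the mean KL divergence to any fixed law, and KL is at most $\chi^2$. Therefore
$$I_i(D;W\mid T,Y^0)\le\frac{(3\gamma r_0)^2}{r_0(1-r_0)}\le54\,\delta\gamma^2.$$
With $\gamma=\min\{1/6,\sqrt{\iota_0/(54\delta)}\}$, one of the errors is at least $\gamma/18$. The larger of the two lower bounds gives (b). ∎

*Proof of (c).* We redefine $P^\gamma$, for $0\le\gamma\le1/12$. Let $A$ and $S$ be independent fair bits. Let $\mu(1,\cdot)=(1/3,2/3)$ and $\mu(0,\cdot)=(1/3+\gamma,2/3-\gamma)$. For a kernel $\theta$, put
$$d=\mathrm{TV}\big(\theta(\cdot\mid A=0,S=0),\ \theta(\cdot\mid A=0,S=1)\big).$$

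Given $Y^0=1$, passing from $P^0$ to $P^\gamma$ moves the score distribution of group 0 by $\gamma d$ in total variation. It leaves group 1 unchanged. Hence $\mathrm{UF}^0+\mathrm{UF}^\gamma\ge\gamma d$.

Under $P^0$ with unit weights, $S$ is fair and has loss $1/3$. Every rule based on $T$ has loss at least $1/2-(1+d)/12$. Therefore
$$\mathrm{LG}^0\ge(1-d)/12,\qquad\mathrm{Err}^0+\mathrm{Err}^\gamma\ge\gamma.\tag{11}$$

Under $P^0$, let $D=0$ with constant probability $r_0=3\delta/2$. Under $P^\gamma$, use
$$r(t,a,y)=r_0\,P^0(y\mid t,a)/P^\gamma(y\mid t,a)\in[\delta,2\delta],$$
computed for the current kernel. Both decision makers satisfy $D\perp W\mid T,A,Y^0$. In a given round, the observation laws differ only in group 0.

Fix $(A,S,T)=(0,s,t)$ and define
$$\pi=P(S\ne s\mid T=t,A=0),\qquad F_y(s)=\frac{P^\gamma(y\mid A=0,s)}{P^0(y\mid A=0,s)}\in\{1+3\gamma,\ 1-\tfrac32\gamma\}.$$
The probabilities of observing $(D,Y)=(0,y)$ in the two instances have ratio $F_y(s)/\bar F_y$, where $\bar F_y=\mathbb E^0[F_y(S)\mid t,A=0,y]\ge3/4$. By Bayes' rule, $P^0(S\ne s\mid t,A=0,y)\le2\pi$. Hence $|F_y(s)-\bar F_y|\le9\gamma\pi$.

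There are three possible observations: treated, untreated with $Y=0$, and untreated with $Y=1$. Each probability changes by at most $18\delta\gamma\pi$, and each is at least $\delta/3$. Bounding KL by $\chi^2$, the conditional divergence is at most $c_1\delta\gamma^2\pi$ for a universal constant $c_1$. Moreover,
$$\mathbb E[\pi\mid A=0]\le\sum_t\min_s\theta(t\mid0,s)=1-d.$$
The chain rule over rounds and (11) now give
$$\mathrm{KL}(\mathbf P^0\,\|\,\mathbf P^\gamma)\le12\,c_1\,\delta\gamma^2n\ \overline{\mathrm{Err}}^{\,0}.$$

Choose $\gamma=c_2\min\{1,(\delta n)^{-1/3}\}$, with $0<c_2\le1/12$ and $3c_1c_2^3\le1/2$. If $\overline{\mathrm{Err}}^{\,0}>\gamma/4$, we are done. Otherwise the divergence is at most $1/2$, so the total variation is at most $1/2$. Then (10) and (11) give $\overline{\mathrm{Err}}^{\,\gamma}\ge\gamma/4$. ∎
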